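\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sg}{sg}
\newcommand{\I}{\mathbb I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\allowdisplaybreaks

\title{An Inertia-Revealing Overlapping Temporal Decomposition\\ for Nonconvex Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive overlapping temporal decomposition (AOTD) splits the Newton system of a long-horizon optimal control problem into windows and judges the composed step by its residual. Its curvature hypothesis, however, is checked by factorizing a full-horizon matrix. We ask whether the residual already carries the curvature information, and we prove that it does. If the residual operator has norm less than one, then the Morse index of the full problem equals the sum of the indices of the windows minus the sum of the indices of their overlaps. This identity holds for arbitrary knots, unequal overlaps of any size, and any terminal penalty. It needs neither controllability nor a bound on the condition number, and the constant one cannot be increased. In particular, strictly convex windows and a contractive residual imply second-order sufficiency on the whole horizon. We obtain a curvature test that uses one random right-hand side per pass, stops at a horizon-independent overlap under the usual regularity assumptions, and preserves the convergence guarantees of AOTD with high probability. When each window reaches only into its neighbors, we also prove that nondegenerate saddle points that no window can detect are unstable for the overlapping Schwarz scheme.
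\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns second-order information in time-parallel Newton methods for the nonlinear optimal control problem (OCP)
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{\{\bm x_k\},\{\bm u_k\}}\quad&\sum_{k=0}^{N-1}g_k(\bm x_k,\bm u_k)+g_N(\bm x_N),\\
\text{s.t.}\quad&\bm x_{k+1}=f_k(\bm x_k,\bm u_k),\qquad \bm x_0=\bar{\bm x}_0 .
\end{align}
\end{subequations}
The states lie in $\mathbb R^{n_x}$, the controls lie in $\mathbb R^{n_u}$, and all functions are three times continuously differentiable. No convexity is assumed, so a KKT point may be a saddle point. We are interested in horizons $N$ so long that one prefers never to factorize a matrix that couples all stages.

Overlapping temporal decomposition (OTD) is designed for this regime. It covers the horizon by overlapping windows, solves them in parallel, and keeps the central part of each solution. Na, Shin, Anitescu and Zavala \cite{schwarz} proved local convergence of the resulting Schwarz scheme. Na, Anitescu and Kolar \cite{fotd} placed the decomposition inside a globally convergent sequential quadratic programming (SQP) method, called FOTD. Recently, Bhan, Mahoney and Na \cite{aotd} introduced adaptive OTD (AOTD), which inserts the composed direction into the full Newton system and enlarges the overlaps until the residual is small.

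All three analyses assume that the reduced Hessian of the \emph{full} problem, possibly after modification, is positive definite. An algorithm must therefore decide when to modify the Hessian. In \cite[Remark~1]{aotd} this is done by a Cholesky factorization over the entire horizon, a task of the same order of cost as the Newton solve that the decomposition replaces. Inspecting the windows is not a substitute. Every window can be strictly convex while the full problem has a direction of negative curvature (Proposition~\ref{prop:sharp}).

The difficulty is familiar from other iterative solvers, which do not report the inertia of the KKT matrix. Schur-complement methods recover it from Haynsworth's formula \cite{haynsworth}, but must process a reduced system that couples all subproblems \cite{kang}. Incomplete factorizations provide an estimate \cite{sww}. Inertia-free methods test curvature along computed directions, which does not certify second-order sufficiency \cite{chiang}. The Lanczos method with a random start gives a probabilistic certificate, with a bound on the number of full-horizon products that grows with the dimension \cite{kw}.

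The residual test of AOTD suggests a different question. \emph{If the decomposition solves the Newton system accurately, must it also have captured the curvature?} Existing theory runs in the opposite direction, from curvature to accuracy. We prove the converse in an exact form: the inertia of the full problem is given by inclusion--exclusion over the windows as soon as the residual operator is a contraction.

Two earlier results are closest to ours. Johnson and Lundquist \cite{jl} proved an inclusion--exclusion formula for the inertia of a Hermitian matrix whose inverse has an exact chordal zero pattern. This is the analogue of a zero residual, with principal submatrices as windows. Wathen \cite{wathen} observed that a \emph{symmetric} splitting can be contractive only if it preserves the inertia, and Nakatsukasa and Noferini \cite{nn} count real eigenvalues of Hermitian pencils through inertias. These results do not apply directly to OTD. Its residual is nonzero, its windows carry a terminal penalty, and its approximate inverse is nonsymmetric, being of restricted additive Schwarz type \cite{cs}. In fact, with general overlaps, convergence of the iteration does \emph{not} imply the inertia formula (Proposition~\ref{prop:nilpotent}). To our knowledge, no inertia formula was previously available for OTD.

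\emph{Contributions.}
\begin{enumerate}
\item \emph{An inertia formula with a sharp threshold.} The formula holds whenever every nonzero interface right-hand side has its residual reduced at one knot or more (Theorem~\ref{thm:inertia}). This covers every residual operator of norm less than one. No larger constant works (Proposition~\ref{prop:sharp}).
\item \emph{A decomposed curvature test.} Algorithm~\ref{alg:test} decides whether to modify the Hessian from window factorizations and one random right-hand side per pass. Its error probability is controlled without regularity assumptions. Under controllability and boundedness, its overlap is independent of the horizon and the number of windows (Theorem~\ref{thm:test}). AOTD keeps its guarantees with this test in place of the full-horizon one (Corollary~\ref{cor:aotd}).
\item \emph{Instability of hidden saddle points.} If windows reach only into their neighbors, each unit of error in the formula forces a real eigenvalue larger than one (Theorem~\ref{thm:spectral}). Hence a nondegenerate KKT point with strictly convex windows can be locally attracting for the Schwarz scheme only if it is a strict local minimizer (Corollary~\ref{cor:saddle}).
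\end{enumerate}

\emph{Paper organization.} Section~\ref{sec:prelim} writes OTD in operator form, and Section~\ref{sec:alg} describes the test. Section~\ref{sec:global} contains the inertia formula and its algorithmic consequences. Section~\ref{sec:local} treats saddle points, Section~\ref{sec:examples} shows that the results are sharp, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry of a vector, $\I$ for the identity, and $(\bm x;\bm y)$ for stacked vectors. Intervals consist of integers. The signature $\sg$ of a symmetric matrix is the number of positive eigenvalues minus the number of negative ones. For a square matrix $T$, $\nu(T)$ counts its eigenvalues in the real half-line $(1,\infty)$ with algebraic multiplicity. We set $\bm z_k=(\bm x_k;\bm u_k)$, $\bm z_N=\bm x_N$, and $n_w=2n_x+n_u$.

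\section{Preliminaries}\label{sec:prelim}

\subsection{The Newton System and Its Inertia}

Let $\cL$ be the Lagrangian of \eqref{eq:ocp}, with multiplier $\bm\lambda_0$ for $\bm x_0-\bar{\bm x}_0$ and $\bm\lambda_{k+1}$ for $\bm x_{k+1}-f_k(\bm z_k)$. Fix a primal--dual point $\bm w$. Let $H=\diag(H_0,\dots,H_N)$ be the Hessian of $\cL$ in $\bm z$, let $Q_k$ be the state block of $H_k$, and let $[A_k,B_k]$ be the Jacobian of $f_k$. The constraint Jacobian $G$ has full row rank, and the KKT matrix is
\[
\Gamma=\begin{pmatrix}H&G^T\\G&\bm 0\end{pmatrix}.
\]
When the variables are ordered by stages, $\bm w_k=(\bm\lambda_k;\bm z_k)$, this matrix is block tridiagonal. Stages $k-1$ and $k$ interact only through the block $-[A_{k-1},B_{k-1}]$, which couples $\bm\lambda_k$ to $\bm z_{k-1}$.

Let the columns of $Z$ be an orthonormal basis of $\ker G$. The \emph{index} $\ind\Gamma$ is the number of negative eigenvalues of the reduced Hessian $Z^THZ$. We call $\Gamma$ \emph{strictly convex} if $Z^THZ\succ0$. At a KKT point, this is the second-order sufficient condition. By \cite[Theorem~16.3]{nw}, $\Gamma$ and $Z^THZ$ have the same signature and the same nullity. Thus the index of an invertible KKT matrix determines its inertia.

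\subsection{Overlapping Temporal Decomposition}

For $0\le a<m\le N$, let $\Gamma[a,m]$ be the KKT matrix of the following linear-quadratic problem. Its primal variables are $\bm z_a,\dots,\bm z_{m-1},\bm x_m$. Its constraints fix $\bm x_a$ and impose the linearized dynamics, with multipliers $\bm\lambda_a,\dots,\bm\lambda_m$. Its Hessian is
\[
\diag(H_a,\dots,H_{m-1},\,Q_m+\mu\I),
\]
where $\mu$ is the terminal penalty and the last block is replaced by $H_N$ if $m=N$. Index and strict convexity are defined as before. The reduced Hessian has order $n_u(m-a)$, so for invertible $\Gamma[a,m]$,
\begin{equation}\label{eq:sg-ind}
\sg\Gamma[a,m]=n_u(m-a)-2\ind\Gamma[a,m].
\end{equation}

Following \cite{aotd}, take $M\ge2$, knots $0=n_0<\dots<n_M=N$, and overlaps $b_i\ge1$. Core $i$ consists of the stages $[n_i,n_{i+1})$, and the last core also contains $N$. Window $i$ is $[m_1^i,m_2^i]$, where
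\[
m_1^i=\max\{n_i-b_i,0\},\qquad m_2^i=\min\{n_{i+1}+b_i,N\}.
\]
For $i\le l+1$, put $\Gamma_{i,l}=\Gamma[m_1^i,m_2^l]$. Then $\Gamma_{0,M-1}=\Gamma$, and $\Gamma_i:=\Gamma_{i,i}$ is the local KKT matrix of FOTD and AOTD. We call $\Gamma_{j,j-1}$ the \emph{overlap problem} at knot $j$. It begins where window $j$ begins and ends where window $j-1$ ends.

Let $P_i$ restrict a full vector to the variables of window $i$ and, if $m_1^i>0$, set its $\bm\lambda_{m_1^i}$ block to zero. Let $\mathcal C$ assemble a full vector by taking core $i$ from window $i$. If all $\Gamma_i$ are invertible, define
\begin{equation}\label{eq:R}
\cB\bm v=\mathcal C\big(\{\Gamma_i^{-1}P_i\bm v\}_i\big),\qquad \cR=\I-\Gamma\cB .
\end{equation}
With exact local solves and an unmodified Hessian, the AOTD direction is $-\cB\nabla\cL$, and its accuracy test requires $\|\cR\nabla\cL\|$ to be a small fraction of $\|\nabla\cL\|$. We call $\cR$ the \emph{residual operator}.

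For $1\le j<M$, \emph{interface $j$} is the set of $n_w$ coordinates $(\bm z_{n_j-1},\bm\lambda_{n_j})$. These sets are disjoint. An \emph{interface vector} $\bm v$ is a vector supported on their union, and $\bm v_j$ denotes its part on interface $j$. Every vector in the range of $\cR$ is an interface vector (Lemma~\ref{lem:glue}).

\section{Main Algorithm}\label{sec:alg}

\subsection{A Decomposed Curvature Test}

The test receives a curvature level $\gamma>0$ and an error probability $\delta\in(0,1)$. It should answer \textsc{modify} if $\lambda_{\min}(Z^THZ)\le\gamma$ and \textsc{keep} if $\lambda_{\min}(Z^THZ)>2\gamma$. Either answer is acceptable in between. A pass with common overlap $b$ has three steps.

\medskip\noindent\underline{Step 1:} \textbf{Window curvature (in parallel).} Each window checks whether its reduced Hessian exceeds $2\gamma\I$. If some window fails, the answer is \textsc{modify}.

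\medskip\noindent\underline{Step 2:} \textbf{Random probe (in parallel).} Draw an interface vector $\bm v$ whose interface entries are independent and uniform on the real interval $[-1,1]$. Compute $\bm r=\cR^\gamma\bm v$, where $\cR^\gamma$ is the operator \eqref{eq:R} for the Hessian $H-\gamma\I$.

\medskip\noindent\underline{Step 3:} \textbf{Acceptance or enlargement.} The answer is \textsc{keep} if
\begin{equation}\label{eq:accept}
\|\bm r\|_\infty\le\theta(b):=\frac{\delta}{4n_w\,b\,(b+2)} .
\end{equation}
Otherwise the overlap is doubled.

\medskip
Bounding an operator through its action on a random vector is a classical device \cite{dixon}. The threshold \eqref{eq:accept} contains no spectral quantity and does not depend on $N$ or $M$.

\subsection{Full Algorithm and Computational Cost}

\begin{algorithm}[ht]
\caption{Decomposed Curvature Test}\label{alg:test}
\begin{algorithmic}[1]
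\Require $H$, $G$, knots $\{n_i\}$, penalty $\mu$, $\gamma>0$, $\delta\in(0,1)$, initial overlap $b^0\ge1$.
\For{$b=b^0,2b^0,4b^0,\dots$}
\State Form the windows with $b_i=b$ for all $i$.
\If{the reduced Hessian of some window has an eigenvalue at most $2\gamma$}
\State \Return \textsc{modify}.
\EndIf
\State Draw a fresh probe $\bm v$ and compute $\bm r=\cR^\gamma\bm v$.
\If{\eqref{eq:accept} holds}
\State \Return \textsc{keep}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

In one pass, a window with $N_{\rm loc}$ stages performs two Riccati factorizations and one solve, at a cost of $O(N_{\rm loc}n_w^3)$ operations. Once the probe is available, adjacent windows exchange one vector of length $n_w$ per knot. The only global operations are two logical conjunctions. Unlike the inexact Newton solves of \cite{aotd}, the test does factorize the windows.

\section{Global Inertia and Convergence}\label{sec:global}

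\subsection{The Inertia Formula}

We say that the \emph{interface condition} holds if all $\Gamma_i$ are invertible and, for every nonzero interface vector $\bm v$,
\begin{equation}\label{eq:IC}
\bm v_j^T(\cR\bm v)_j<\|\bm v_j\|^2\qquad\text{for at least one knot } j .
\end{equation}
This is a block form of the sign property that characterizes $P$-matrices \cite{fp}. It is satisfied if each such $\bm v$ has a knot with $\|(\cR\bm v)_j\|<\|\bm v_j\|$. In particular, it is satisfied if $\|\cR\|<1$, or if $\cR$ contracts interface vectors in the norm $\max_j\|\bm v_j\|$.

\begin{theorem}[Inertia formula]\label{thm:inertia}
Let the knots, the overlaps $b_i\ge1$, and the penalty $\mu\in\mathbb R$ be arbitrary. If the interface condition holds, then $\Gamma$ and all overlap problems are invertible, and
\begin{equation}\label{eq:formula}
\ind\Gamma=\sum_{i=0}^{M-1}\ind\Gamma_i-\sum_{j=1}^{M-1}\ind\Gamma_{j,j-1}.
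\end{equation}
\end{theorem}

Indices are nonnegative, so the following consequence is immediate. It requires no computation on the overlap problems.

\begin{corollary}[Second-order certificate]\label{cor:sosc}
If every window is strictly convex and the interface condition holds, then $Z^THZ\succ0$.
\end{corollary}

Thus, if negative curvature is hidden from all windows, some right-hand side has a residual that fails to shrink at \emph{every} knot. This is true however weak the negative curvature is and however many stages it occupies. Theorem~\ref{thm:inertia} also allows windows that cover many cores or contain one another, both of which the overlap updates of \cite{aotd} permit.

The proof merges the windows from left to right. Each merge could change the count by an alternating sum of four signatures, which is a matrix form of the H\"ormander index of symplectic geometry (see \cite{bcls}). We show that \eqref{eq:IC} places the relevant transfer matrices in one convex set of invertible matrices, and this forces the sum to vanish.

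\subsection{Well-Posedness and Termination of the Test}

To bound the overlap and to justify the answer \textsc{modify}, we use the controllability and boundedness conditions of \cite{fotd,aotd}. We assume nothing about the reduced Hessian.

\begin{assumption}[Controllability and boundedness]\label{as:reg}
There are $\Upsilon\ge2$, $\gamma_C\in(0,1]$ and $t_C\ge1$ such that all $\|H_k\|$, $\|A_k\|$, $\|B_k\|$ are at most $\Upsilon$, and for every $k\le N-t_C$ there is $t\in[1,t_C]$ with $\Xi_{k,t}\Xi_{k,t}^T\succeq\gamma_C\I$, where
\[
\Xi_{k,t}=[B_{k+t-1},\,A_{k+t-1}B_{k+t-2},\,\dots,\,A_{k+t-1}\cdots A_{k+1}B_k].
\]
\end{assumption}

The next two lemmas use known techniques, namely the steering argument of \cite{fotd} and the decay of banded inverses \cite{dms}. We prove them because we need bounds that remain valid when the full problem is indefinite or singular.

\begin{lemma}[Regularity of the windows]\label{lem:windows}
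Let Assumption~\ref{as:reg} hold.
\begin{enumerate}
\item[(a)] The smallest singular value of the constraint Jacobian of each window is at least $(2t_C\Upsilon^{4t_C}/\gamma_C)^{-1/2}$.
\item[(b)] If $\mu\ge3\Upsilon^{4t_C+1}/\gamma_C$ and $Z^THZ\succeq\gamma'\I$ with $\gamma'>0$, then the reduced Hessian of each window is at least $\gamma'\I$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Residual decay from window bounds]\label{lem:decay}
Suppose $\|\Gamma_i\|\le\bar\Upsilon$ and $\|\Gamma_i^{-1}\|\le\bar\Psi$ for all $i$, and let $b=\min_ib_i$. There are $C_0>0$ and $\rho\in(0,1)$, depending only on $\bar\Upsilon$ and $\bar\Psi$, such that every interface vector satisfies
\[
\max_j\|(\cR\bm v)_j\|\le C_0\rho^{\,b}\max_j\|\bm v_j\|.
\]
\end{lemma}

\begin{theorem}[Correctness of the test]\label{thm:test}
Algorithm~\ref{alg:test} always terminates, and the following hold.
\begin{enumerate}
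\item[(a)] For arbitrary data and arbitrary $\mu$, if $\lambda_{\min}(Z^THZ)\le\gamma$, then it returns \textsc{keep} with probability at most $\delta$.
\item[(b)] Under Assumption~\ref{as:reg} with $\mu\ge3\Upsilon^{4t_C+1}/\gamma_C$, if $\lambda_{\min}(Z^THZ)>2\gamma$, then it returns \textsc{keep} for every realization of the probes.
\item[(c)] Under Assumption~\ref{as:reg}, the final overlap is at most $\max\{b^0,C\log(2n_w/\delta)\}$ for every realization, where $C$ depends only on $\Upsilon,\gamma_C,t_C,\mu$ and $\gamma$.
\end{enumerate}
\end{theorem}

The answer \textsc{keep} can therefore be trusted even if the regularity constants are unknown or the penalty is small. This matters in practice: the penalty threshold $\bar\mu=32\Upsilon^{4t_C+1}/\gamma_C$ of \cite{aotd} is at least $1024$, whereas the experiments there use $\mu=10$.

\subsection{Convergence of AOTD with the Decomposed Test}

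We use two results of \cite{aotd}. Suppose that $\mu\ge\bar\mu$ and that Assumptions~2--4 of that paper hold. These require uniform controllability, uniformly bounded blocks, and a compact set containing all trial points. Then \cite[Theorem~1]{aotd} gives $\|\nabla\cL^\tau\|\to0$, provided that the modified Hessians satisfy
\begin{equation}\label{eq:RH}
(Z^\tau)^T\hat H^\tau Z^\tau\succeq\gamma\I\qquad\text{at every iteration }\tau.
\end{equation}
Suppose further that the iterates converge to the KKT pair of a strict local minimizer, that $\|\hat H^\tau-H^\tau\|\to0$, and that $A_k,B_k,H_k$ are locally Lipschitz. Then \cite[Theorem~2]{aotd} gives a linear rate.

\begin{corollary}\label{cor:aotd}
At iteration $\tau\ge0$ of AOTD, run Algorithm~\ref{alg:test} with error probability $\delta/(2(\tau+1)^2)$. Set $\hat H^\tau=H^\tau$ after \textsc{keep}, and $\hat H_k^\tau=H_k^\tau+(\gamma+\|H_k^\tau\|)\I$ for all $k$ after \textsc{modify}. Suppose that $\mu\ge\bar\mu$ and that \cite[Assumptions~2--4]{aotd} hold along the run. Then the following hold with probability at least $1-\delta$.
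\begin{enumerate}
\item[(a)] Condition \eqref{eq:RH} is satisfied and $\|\nabla\cL^\tau\|\to0$.
\item[(b)] If the iterates converge to a KKT pair at which $Z^THZ\succ2\gamma\I$, then $\hat H^\tau=H^\tau$ for all large $\tau$, and the convergence is linear.
\end{enumerate}
\end{corollary}

The overlap of the test is $O(\log(n_w(\tau+1)/\delta))$ at iteration $\tau$. It is separate from the overlaps used for the Newton step.

\section{Local Instability of Saddle Points}\label{sec:local}

We now consider OTD without Hessian modification or line search. Its local behavior is governed by the eigenvalues of $\cR$ rather than by a norm. Call the decomposition \emph{adjacent} if window $i$ meets no interface other than $i$ and $i+1$. This holds, for example, if every overlap is at most $\min_l(n_{l+1}-n_l)-2$.

\begin{theorem}[Eigenvalue count]\label{thm:spectral}
Suppose the decomposition is adjacent and that $\Gamma$, the windows, and the overlap problems are invertible. Then
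\[
\Big|\ind\Gamma-\sum_{i=0}^{M-1}\ind\Gamma_i+\sum_{j=1}^{M-1}\ind\Gamma_{j,j-1}\Big|\le\nu(\cR).
\]
If the windows are strictly convex, then the overlap problems are automatically invertible and $\nu(\cR)\ge\ind\Gamma$.
\end{theorem}

Recall the Schwarz scheme of \cite{schwarz}. Given $\bm w$, window $[a,m]$ solves the nonlinear OCP on its stages. Its initial state is $\bm x_a$, or $\bar{\bm x}_0$ if $a=0$. Its terminal cost is $g_N$ if $m=N$, and otherwise
\[
\tilde{\bm x}\mapsto g_m(\tilde{\bm x},\bm u_m)-\bm\lambda_{m+1}^Tf_m(\tilde{\bm x},\bm u_m)+\tfrac\mu2\|\tilde{\bm x}-\bm x_m\|^2 .
\]
The local solutions are composed by $\mathcal C$. Near a KKT pair $\bm w^*$ with strictly convex windows, each window has a unique local solution close to the restriction of $\bm w^*$. These solutions define the \emph{Schwarz map}. The \emph{unit-step FOTD map} is $\bm w\mapsto\bm w-\cB(\bm w)\nabla\cL(\bm w)$.

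\begin{corollary}[Hidden saddle points are unstable]\label{cor:saddle}
Let the decomposition be adjacent. Let $\bm w^*$ be a KKT pair at which $\Gamma$ is invertible, all windows are strictly convex, and $\ind\Gamma\ge1$. For either map, $\bm w^*$ has a neighborhood in which the points whose iterates never leave it lie on a Lipschitz graph of codimension at least $\ind\Gamma$. In particular, they form a set of measure zero.
\end{corollary}

At such a point every window sits at a strict local minimizer of its own problem. The instability comes entirely from the exchange of boundary data. The passage from an unstable eigenvalue to a null set is the usual stable-manifold argument (compare \cite{lee}). The new ingredient is the eigenvalue supplied by Theorem~\ref{thm:spectral}.

\section{Illustrations}\label{sec:examples}

Both examples have a scalar state and a scalar control and can be checked by hand.

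\subsection{Sharpness of the Threshold}

\begin{proposition}\label{prop:sharp}
For every $\epsilon>0$ there is a one-step controllable linear-quadratic OCP with $N=4$, $M=2$ and $b_0=b_1=1$ such that, for all sufficiently large $\mu$, both windows are strictly convex, $\|\cR\|\le1+\epsilon$, and $\ind\Gamma=1$.
\end{proposition}

Hence the bound $\|\cR\|<1$ cannot be relaxed to any larger constant in Theorem~\ref{thm:inertia} or Corollary~\ref{cor:sosc}, even under Assumption~\ref{as:reg} with $\mu\ge\bar\mu$. In this example $\cR$ has rank at most two, so many gradients produce a zero residual. The accuracy test on $\nabla\cL$ alone is therefore not a certificate, which is why Algorithm~\ref{alg:test} uses a random probe.

\subsection{Windows That Reach Beyond Their Neighbors}

\begin{proposition}\label{prop:nilpotent}
There is a one-step controllable linear-quadratic OCP with $N=5$ and $M=3$ such that, for all sufficiently large $\mu$, the matrix $\Gamma$, the windows and the overlap problems are invertible and $\cR^2=0$, but \eqref{eq:formula} fails.
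\end{proposition}

Thus adjacency cannot be dropped from the first part of Theorem~\ref{thm:spectral}, and no bound on the spectral radius of $\cR$ can replace the interface condition in Theorem~\ref{thm:inertia}.

\section{Conclusion}\label{sec:conclusion}

The residual that AOTD uses to choose its overlaps also certifies that the windows and their overlaps determine the inertia of the full problem. The threshold is exactly one, for every decomposition and every penalty. This gives a curvature test with no full-horizon factorization, and a companion eigenvalue count shows that adjacent Schwarz schemes are unstable at hidden nondegenerate saddle points. We have not measured the running time of the test. We also do not know whether Corollary~\ref{cor:saddle} extends to nonadjacent decompositions, since the example of Proposition~\ref{prop:nilpotent} has nonconvex windows.

\appendix
\numberwithin{equation}{section}

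\section{Proofs in Section \ref{sec:global}}

\subsection{Gluing Local Solutions}

At knot $j$, choose a rank factorization $-[A_{n_j-1},B_{n_j-1}]^T=U_jV_j^T$, so that both factors have full column rank. They are empty if the rank is zero. We pad $U_j$ and $V_j$ with zero rows, so that they are supported on $\bm z_{n_j-1}$ and $\bm\lambda_{n_j}$, respectively, in any problem containing interface $j$. The coupling across the knot is then $U_jV_j^T+V_jU_j^T$. Put
\[
F_j=[U_j,V_j],\qquad F=[F_1,\dots,F_{M-1}],\qquad J=\begin{pmatrix}\bm0&\I\\-\I&\bm0\end{pmatrix}.
\]
For a right-hand side $\bm v$, write $\bm w^i=\Gamma_i^{-1}P_i\bm v$. Define square matrices $T$ and $K$, with block rows and columns indexed by the knots, by
\begin{equation}\label{eq:T}
(T\bm s)_j=JF_j^T(\bm w^{j-1}-\bm w^j)\quad\text{for }\bm v=F\bm s,\qquad K=\I-T.
\end{equation}

\begin{lemma}\label{lem:glue}
Let all $\Gamma_i$ be invertible.
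\begin{enumerate}
\item[(a)] For every $\bm v$, we have $\cR\bm v=\sum_jF_jJF_j^T(\bm w^{j-1}-\bm w^j)$. In particular $\cR F=FT$, and $\cR$ and $T$ have the same nonzero eigenvalues with the same multiplicities.
\item[(b)] Let $i<l$, let $\bm s$ be supported on the knots $i+1,\dots,l$, and let $\bm v=F\bm s$. Define $\bm y$ on $[m_1^i,m_2^l]$ to be $\bm w^i$ before stage $n_{i+1}$, $\bm w^h$ on core $h$ for $i<h<l$, and $\bm w^l$ from stage $n_l$ on. Then
\begin{equation}\label{eq:glue}
\Gamma_{i,l}\,\bm y=\sum_{j=i+1}^lF_j(K\bm s)_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (b). On the piece where $\bm y=\bm w^h$, the rows of $\Gamma_{i,l}$ coincide with those of $\Gamma_h$, because all overlaps are at least one. On that piece also $P_h\bm v=\bm v$. Indeed, for $h>i$ any block erased by $P_h$ lies before the piece, and for $h=i$ it lies before stage $n_{i+1}$, where $\bm v$ has no $\bm\lambda$ component.

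Therefore $\Gamma_{i,l}\bm y-\bm v$ arises only from the couplings across knots. The rows to the left of knot $j$ see $\bm w^j$ in place of $\bm w^{j-1}$, which contributes $U_jV_j^T(\bm w^j-\bm w^{j-1})$. The rows to the right contribute $V_jU_j^T(\bm w^{j-1}-\bm w^j)$. Since $F_jJF_j^T=U_jV_j^T-V_jU_j^T$, the total is $-F_jJF_j^T(\bm w^{j-1}-\bm w^j)$. This proves \eqref{eq:glue}.

For $i=0$ and $l=M-1$, the same computation is valid for every $\bm v$, because $P_0$ erases nothing. This gives the formula in (a). The claim about eigenvalues follows because $F$ is injective and its range contains the range of $\cR$.
\end{proof}

\subsection{Exchanging Left and Right Blocks}

This subsection is purely algebraic. Let $L_1,L_2,D_1,D_2$ be symmetric matrices. Let $U^1,U^2,V^1,V^2$ have a common number of columns, and define
\[
\Gamma^{\alpha\beta}=\begin{pmatrix}L_\alpha&U^\alpha(V^\beta)^T\\V^\beta(U^\alpha)^T&D_\beta\end{pmatrix},\qquad
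\chi=\tfrac12\big(\sg\Gamma^{12}+\sg\Gamma^{21}-\sg\Gamma^{11}-\sg\Gamma^{22}\big).
\]
Call the data \emph{regular} if all $L_\alpha$, $D_\beta$ and $\Gamma^{\alpha\beta}$ are invertible. In that case set
\[
X_\alpha=(U^\alpha)^TL_\alpha^{-1}U^\alpha,\qquad Y_\beta=(V^\beta)^TD_\beta^{-1}V^\beta,\qquad \ell_\beta=[\I,\,-Y_\beta].
\]
Block elimination gives
\begin{equation}\label{eq:det}
\det\Gamma^{\alpha\beta}=\det L_\alpha\,\det D_\beta\,\det(\I-Y_\beta X_\alpha).
\end{equation}
Hence the transfer matrices $\Theta_\alpha=(\I-Y_2X_\alpha)(\I-Y_1X_\alpha)^{-1}$ are well defined and invertible.

We will use the following identity twice. Suppose that $\bm s=(\bm s';\bm s'')$ and
\begin{equation}\label{eq:ports}
\bm p_1=X_\alpha(\bm s'-\bm q_1),\qquad \bm q_1=Y_1(\bm s''-\bm p_1),\qquad \bm q_2=Y_2(\bm s''-\bm p_2).
\end{equation}
Then
\begin{equation}\label{eq:transfer}
\ell_2\big(\bm s-(\bm q_1-\bm q_2;\,\bm p_2-\bm p_1)\big)=\Theta_\alpha\,\ell_1\bm s .
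\end{equation}
Indeed, with $\bm\xi=\bm s'-\bm q_1$, the left side equals $\bm\xi-Y_2\bm p_1=(\I-Y_2X_\alpha)\bm\xi$, while $\ell_1\bm s=\bm\xi-Y_1\bm p_1=(\I-Y_1X_\alpha)\bm\xi$.

\begin{lemma}\label{lem:exchange}
For regular data, $|\chi|\le\sum_{0<t<1}\dim\ker\big((1-t)\Theta_1+t\Theta_2\big)$.
\end{lemma}

\begin{proof}
We use repeatedly that the signature of a symmetric matrix is the signature of an invertible principal block plus that of its Schur complement \cite{haynsworth}. Put
\[
\Delta=Y_2-Y_1,\qquad S_\alpha=L_\alpha-U^\alpha Y_1(U^\alpha)^T,\qquad W_\alpha=(U^\alpha)^TS_\alpha^{-1}U^\alpha .
\]
From $S_\alpha L_\alpha^{-1}U^\alpha=U^\alpha(\I-Y_1X_\alpha)$ we get $W_\alpha=X_\alpha(\I-Y_1X_\alpha)^{-1}$, and so $\Theta_\alpha=\I-\Delta W_\alpha$. Eliminating $D_\beta$ gives
\[
\sg\Gamma^{\alpha1}=\sg D_1+\sg S_\alpha,\qquad \sg\Gamma^{\alpha2}=\sg D_2+\sg\big(S_\alpha-U^\alpha\Delta(U^\alpha)^T\big).
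\]
Now consider the matrices
\[
\begin{pmatrix}S_\alpha&U^\alpha&\bm0\\(U^\alpha)^T&\bm0&-\I\\\bm0&-\I&-\Delta\end{pmatrix},
\qquad
\mathcal M(W)=\begin{pmatrix}W&\I\\\I&\Delta\end{pmatrix}.
\]
The trailing $2\times2$ block of the first matrix is invertible for every $\Delta$, so it has signature zero, as it does for $\Delta=\bm0$. Its Schur complement is $S_\alpha-U^\alpha\Delta(U^\alpha)^T$. The Schur complement of $S_\alpha$ is $-\mathcal M(W_\alpha)$. Comparing the two eliminations yields
\[
\sg\Gamma^{\alpha2}-\sg\Gamma^{\alpha1}=\sg D_2-\sg D_1-\sg\mathcal M(W_\alpha).
\]
Thus $2\chi=\sg\mathcal M(W_2)-\sg\mathcal M(W_1)$.

The nullity of $\mathcal M(W)$ equals that of $\I-\Delta W$. Along $W=(1-t)W_1+tW_2$, the latter matrix is $(1-t)\Theta_1+t\Theta_2$. It is invertible at both endpoints, hence singular for only finitely many $t$. At each such $t$, the signature of $\mathcal M(W)$ changes by at most twice the nullity.
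\end{proof}

\begin{lemma}\label{lem:two}
Assume only that $\Gamma^{11}$ and $\Gamma^{22}$ are invertible. Let $F^\alpha=\diag(U^\alpha,V^\alpha)$ and
\[
\hat T=J\Big((F^1)^T(\Gamma^{11})^{-1}F^1-(F^2)^T(\Gamma^{22})^{-1}F^2\Big).
\]
Then $\I-\hat T$ is invertible if and only if both $\Gamma^{12}$ and $\Gamma^{21}$ are. In that case $|\chi|\le\nu(\hat T)$.
\end{lemma}

\begin{proof}
Since $\hat T$ is $J$ times a symmetric matrix, $\hat T^T=-J^{-1}\hat TJ$. Its spectrum is therefore symmetric under negation, with multiplicities.

\emph{Step 1 (regular data).} Given $\bm s$, let $(\bm p_\alpha;\bm q_\alpha)=(F^\alpha)^T(\Gamma^{\alpha\alpha})^{-1}F^\alpha\bm s$. The two block rows of $\Gamma^{\alpha\alpha}$ give $\bm p_\alpha=X_\alpha(\bm s'-\bm q_\alpha)$ and $\bm q_\alpha=Y_\alpha(\bm s''-\bm p_\alpha)$. Hence \eqref{eq:transfer} gives $\ell_2(\I-\hat T)=\Theta_1\ell_1$. Exchanging the labels $1$ and $2$ gives $\ell_1(\I+\hat T)=\Theta_2^{-1}\ell_2$. With $\Phi=\Theta_1\Theta_2^{-1}$, it follows that
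\[
\ell_2(\I-\hat T^2)=\Phi\,\ell_2,\qquad (\I-\hat T^2)J\ell_2^T=J\ell_2^T\,\Phi^T,
\]
where the second identity is obtained by transposing the first. The matrix $\ell_2$ is surjective, and the columns of $J\ell_2^T=-(Y_2;\I)$ form a basis of its kernel. So $\I-\hat T^2$ is similar to a block triangular matrix with diagonal blocks $\Phi^T$ and $\Phi$.

Taking determinants, and using $\det(\I+\hat T)=\det(\I-\hat T)$ and \eqref{eq:det}, we obtain
\begin{equation}\label{eq:det2}
\det(\I-\hat T)^2=\left(\frac{\det\Gamma^{12}\,\det\Gamma^{21}}{\det\Gamma^{11}\,\det\Gamma^{22}}\right)^2 .
\end{equation}
Moreover, $\I-\hat T^2$ has exactly $2\nu(\hat T)$ negative real eigenvalues, so $\Phi$ has exactly $\nu(\hat T)$. Since $(1-t)\Theta_1+t\Theta_2=((1-t)\Phi+t\I)\Theta_2$, Lemma~\ref{lem:exchange} gives $|\chi|\le\nu(\hat T)$.

\emph{Step 2 (general data).} Add $\epsilon\I$ to $L_1,L_2,D_1,D_2$. The data are regular for all small $\epsilon>0$, and $\hat T_\epsilon\to\hat T$. Thus \eqref{eq:det2} holds in the limit, which proves the first claim. If both sides are nonzero, then $\chi$ is unchanged for small $\epsilon$ and $1$ is not an eigenvalue of $\hat T$. Continuity of eigenvalues then gives $\nu(\hat T)\ge\limsup_{\epsilon\downarrow0}\nu(\hat T_\epsilon)\ge|\chi|$.
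\end{proof}

\subsection{Proof of Theorem \ref{thm:inertia}}

\begin{proof}
Let $\Omega_j=F_j^TF_j\succ0$. By Lemma~\ref{lem:glue}(a), condition \eqref{eq:IC} applied to $\bm v=F\bm s$ says that
\begin{equation}\label{eq:P}
\text{every }\bm s\ne\bm0\text{ has a knot } j\text{ with }\ \bm s_j^T\Omega_j(K\bm s)_j>0 .
\end{equation}
Consequently, the principal submatrix of $K$ on any set of knots is invertible. Otherwise, a null vector padded with zeros would make every product in \eqref{eq:P} vanish.

\emph{Step 1 (merged windows are invertible).} Let $i<l$ and $\Gamma_{i,l}\bm e=\bm0$. By \eqref{eq:glue} and symmetry,
\[
\sum_{j=i+1}^l(F_j^T\bm e)^T(K\bm s)_j=0
\]
for all $\bm s$ supported on the knots $i+1,\dots,l$. The corresponding principal submatrix of $K$ is invertible, so $F_j^T\bm e=\bm0$ at these knots. All couplings across them therefore vanish on $\bm e$. Cut $\bm e$ into the pieces of Lemma~\ref{lem:glue}(b). Piece $h$, extended by zero to window $h$, lies in $\ker\Gamma_h$. Hence $\bm e=\bm0$. In particular, $\Gamma$ is invertible.

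\emph{Step 2 (two consecutive windows).} Fix a knot $j$. Split $\Gamma_{j-1}$ into the block $L_1$ of stages before $n_j$ and the block $D_1$ of the remaining stages. Split $\Gamma_j$ into $L_2$ and $D_2$ in the same way, and take $U^\alpha=U_j$ and $V^\beta=V_j$. Then $\Gamma^{12}=\Gamma_{j-1,j}$, $\Gamma^{21}=\Gamma_{j,j-1}$, and $\hat T$ is the diagonal block $T_{jj}$.

By \eqref{eq:P} for vectors supported on knot $j$, the matrix $T_{jj}$ has no real eigenvalue greater than or equal to one. Lemma~\ref{lem:two} shows that $\Gamma_{j,j-1}$ is invertible and that
\begin{equation}\label{eq:step2}
\sg\Gamma_{j-1,j}-\sg\Gamma_{j-1}=\sg\Gamma_j-\sg\Gamma_{j,j-1}.
\end{equation}

\emph{Step 3 (reduction to regular data).} We next prove
\begin{equation}\label{eq:step4}
\sg\Gamma_{0,j}-\sg\Gamma_{0,j-1}=\sg\Gamma_{j-1,j}-\sg\Gamma_{j-1}.
\end{equation}
Replace every $\Gamma[a,m]$ by $\Gamma[a,m]+\epsilon\I$, with $\epsilon>0$ small. The couplings do not change, and the proof of Lemma~\ref{lem:glue} is unaffected. The signatures in \eqref{eq:step4} do not change, by Step~1. Property \eqref{eq:P} persists, because $\max_j\bm s_j^T\Omega_j(K\bm s)_j$ has a positive minimum on the unit sphere. We may therefore assume that all left and right blocks used below are invertible.

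\emph{Step 4 (the earlier windows do not matter).} Keep $D_1$ and $D_2$ from Step~2. Put $i_1=0$ and $i_2=j-1$, and now let $L_\alpha$ be the block of $\Gamma_{i_\alpha,j}$ on the stages before $n_j$. Then $\Gamma^{\alpha1}=\Gamma_{i_\alpha,j-1}$ and $\Gamma^{\alpha2}=\Gamma_{i_\alpha,j}$. These data are regular, and \eqref{eq:step4} is the statement $\chi=0$.

Fix $\alpha$ and any $\bm s_j=(\bm s';\bm s'')\ne\bm0$. Set $\bm s_h=\bm0$ for $h\le i_\alpha$ and for $h>j$. Choose the remaining blocks so that $(K\bm s)_h=\bm0$ for $i_\alpha<h<j$, which is possible because principal submatrices of $K$ are invertible. At every knot other than $j$, either $\bm s_h$ or $(K\bm s)_h$ vanishes. So \eqref{eq:P} forces
\begin{equation}\label{eq:positive}
\bm s_j^T\Omega_j(K\bm s)_j>0 .
\end{equation}

Let $(\bm p_1;\bm q_1)=F_j^T\bm w^{j-1}$ and $(\bm p_2;\bm q_2)=F_j^T\bm w^j$, so that
\[
(K\bm s)_j=\bm s_j-(\bm q_1-\bm q_2;\,\bm p_2-\bm p_1).
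\]
From stage $n_j$ on, the right-hand side $F\bm s$ equals $V_j\bm s''$. The rows of windows $j-1$ and $j$ on these stages therefore give
\[
\bm q_1=Y_1(\bm s''-\bm p_1),\qquad \bm q_2=Y_2(\bm s''-\bm p_2).
\]
Next apply \eqref{eq:glue} with $(i,l)=(i_\alpha,j)$, and let $\bm y_L$ be the part of $\bm y$ before stage $n_j$. The rows on those stages read
\[
L_\alpha\bm y_L+U_j\bm q_2=U_j(\bm s'-\bm q_1+\bm q_2).
\]
Since $U_j^T\bm y_L=\bm p_1$, this gives $\bm p_1=X_\alpha(\bm s'-\bm q_1)$. Thus \eqref{eq:ports} holds, and \eqref{eq:transfer} yields $\ell_2(K\bm s)_j=\Theta_\alpha\ell_1\bm s_j$.

Now take $\bm s_j=\Omega_j^{-1}\ell_2^T\bm\eta$ with $\bm\eta\ne\bm0$. Then \eqref{eq:positive} becomes
\[
\bm\eta^T\,\Theta_\alpha\,\big(\ell_1\Omega_j^{-1}\ell_2^T\big)\,\bm\eta>0\qquad\text{for all }\bm\eta\ne\bm0,\quad\alpha=1,2 .
\]
The square matrix in parentheses does not depend on $\alpha$. The inequality therefore holds for every convex combination of $\Theta_1$ and $\Theta_2$, so every such combination is invertible. Lemma~\ref{lem:exchange} gives $\chi=0$, which is \eqref{eq:step4}.

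\emph{Step 5 (summation).} Return to the unperturbed matrices. Combining \eqref{eq:step2} with \eqref{eq:step4} and summing over $j$ gives
\[
\sg\Gamma=\sum_{i=0}^{M-1}\sg\Gamma_i-\sum_{j=1}^{M-1}\sg\Gamma_{j,j-1}.
\]
The lengths satisfy the same relation:
\begin{equation}\label{eq:lengths}
\sum_{i=0}^{M-1}(m_2^i-m_1^i)-\sum_{j=1}^{M-1}(m_2^{j-1}-m_1^j)=N .
\end{equation}
Formula \eqref{eq:formula} now follows from \eqref{eq:sg-ind}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:windows}}

\begin{proof}
Put $c_S=2\Upsilon^{4t_C}/\gamma_C$. We first show that, for every stage $k$ and state $\bm x$, the homogeneous linearized dynamics have a state--control trajectory $\bm y$ that starts from $\bm x$ at stage $k$, is supported on at most $t_C$ consecutive stages, and satisfies $\|\bm y\|^2\le c_S\|\bm x\|^2$.

If $k>N-t_C$, zero controls suffice. Otherwise take $t$ from Assumption~\ref{as:reg} and steer to zero in $t$ steps with the minimum-norm control $\bm u$. Then $\|\bm u\|\le\Upsilon^t\gamma_C^{-1/2}\|\bm x\|$. For $0\le l<t$, using $\Upsilon\ge2$,
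\[
\|\bm x_{k+l}\|\le\Upsilon^l\|\bm x\|+\Big(\sum_{s=1}^l\Upsilon^{2s}\Big)^{1/2}\|\bm u\|\le2\Upsilon^{l+t}\gamma_C^{-1/2}\|\bm x\|.
\]
Summing squares gives $\|\bm y\|^2\le(\frac43+\frac14)\Upsilon^{4t}\gamma_C^{-1}\|\bm x\|^2\le c_S\|\bm x\|^2$.

(a) Let $G_i$ be the constraint Jacobian of window $[a,m]$, and let $\bm c=(\bm c_a;\dots;\bm c_m)$. Add the trajectories that start from $\bm c_k$ at stage $k$, for $k\in[a,m]$, and restrict the sum to the window. The result $\bm z$ solves $G_i\bm z=\bm c$. At most $t_C$ summands are nonzero at any stage, so $\|\bm z\|^2\le t_Cc_S\|\bm c\|^2$. This is the claimed bound.

(b) Let $\bm z\in\ker G_i$, and extend it by zero before stage $a$. If $m=N$, this produces a vector in $\ker G$ with the same quadratic cost, and the claim follows. If $m<N$, continue it by the trajectory $\bm y$ that starts from $\bm x_m$. This gives $\hat{\bm z}\in\ker G$ with $\|\hat{\bm z}\|\ge\|\bm z\|$. The quadratic form of the window at $\bm z$ equals
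\[
\hat{\bm z}^TH\hat{\bm z}-\bm y^TH\bm y+\bm x_m^T(Q_m+\mu\I)\bm x_m\ \ge\ \gamma'\|\bm z\|^2+(\mu-\Upsilon-\Upsilon c_S)\|\bm x_m\|^2 ,
\]
and the last term is nonnegative.
\end{proof}

\subsection{Proof of Lemma \ref{lem:decay}}

\begin{proof}
Below, $C$ denotes constants that depend only on $\bar\Upsilon$ and $\bar\Psi$. Put $\kappa=\max\{2,\bar\Upsilon\bar\Psi\}$ and $\rho=(1-\kappa^{-2})^{1/2}$. In the series
\[
\Gamma_i^{-1}=\bar\Upsilon^{-2}\sum_{n\ge0}\Gamma_i\big(\I-\bar\Upsilon^{-2}\Gamma_i^2\big)^n,
\]
term $n$ has block bandwidth $2n+1$ and norm at most $\bar\Upsilon^{-1}\rho^{2n}$. Hence the block of $\Gamma_i^{-1}$ between stages $k$ and $k'$ has norm at most $C\rho^{|k-k'|}$. If $\max_j\|\bm v_j\|\le1$, then every stage block of every $\bm w^i$ has norm at most $C$.

Fix $j$, and let $[a,m]$ be the intersection of windows $j-1$ and $j$. Define $\bm e$ on window $j-1$ to be $\bm w^{j-1}-\bm w^j$ on the common variables and zero elsewhere. The two local systems have the same equations away from the ends of $[a,m]$. They also agree at $a$ if $a=0$, and at $m$ if $m=N$. Thus $\Gamma_{j-1}\bm e$ can be nonzero only at stages $a-1,a$ when $a>0$, and at stages $m,m+1$ when $m<N$.

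These blocks have norm at most $C$ and lie at distance at least $b-1$ from interface $j$. Applying $\Gamma_{j-1}^{-1}$ shows that $\bm e$ has norm at most $C\rho^{\,b}$ on that interface. The claim follows from Lemma~\ref{lem:glue}(a), since $\|F_jJF_j^T\|\le\bar\Upsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

\begin{proof}
Whenever a pass reaches the probe, the windows of the problem with Hessian $H-\gamma\I$ have reduced Hessians larger than $\gamma\I$. In particular, $\cR^\gamma$ is well defined. If $b\ge N$, every window is the full horizon and $\cR^\gamma=0$. So the algorithm terminates.

(a) Consider an overlap $b$ at which the window check succeeds. The shifted windows are strictly convex and the shifted full problem is not. By Corollary~\ref{cor:sosc}, the interface condition fails for $\cR^\gamma$. By the Cauchy--Schwarz inequality, there is then a nonzero interface vector $\bar{\bm v}$ with $\|(\cR^\gamma\bar{\bm v})_j\|\ge\|\bar{\bm v}_j\|$ for all $j$. Scale it so that $\max_j\|\bar{\bm v}_j\|=1$, and let $j$ attain the maximum.

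Some row $\bm a^T$ of $\cR^\gamma$ on interface $j$, restricted to the interface columns, satisfies $|\bm a^T\bar{\bm v}|\ge n_w^{-1/2}$. By Lemma~\ref{lem:glue}(a), $\bm a$ is supported on the interfaces $l$ that meet window $j-1$ or window $j$. These satisfy $n_{j-1}-b\le n_l\le n_{j+1}+b+1$, so there are at most $2b+4$ of them. The $\ell_1$ norm of $\bar{\bm v}$ on them is at most $(2b+4)n_w^{1/2}$. Therefore
\[
\|\bm a\|_\infty\ge\frac1{(2b+4)\,n_w}.
\]
The row $\bm a$ does not depend on the probe. Condition on all entries of $\bm v$ except the one that multiplies a largest entry of $\bm a$. Then $\bm a^T\bm v$ is uniform on an interval of length $2\|\bm a\|_\infty$, and so
\[
\Pr\big(\|\bm r\|_\infty\le\theta(b)\big)\le\Pr\big(|\bm a^T\bm v|\le\theta(b)\big)\le(2b+4)\,n_w\,\theta(b)=\frac{\delta}{2b}.
\]
The sum over $b=b^0,2b^0,4b^0,\dots$ is at most $\delta$.

(b) By Lemma~\ref{lem:windows}(b) with $\gamma'=\lambda_{\min}(Z^THZ)$, the window check never fails. Since the algorithm terminates, it returns \textsc{keep}.

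(c) Consider a pass that reaches the probe. Let $h=\Upsilon+|\mu|+\gamma$, and let $\sigma$ be the bound in Lemma~\ref{lem:windows}(a). Take a shifted window system with right-hand side $(\bm g;\bm c)$. Write its primal solution as $\bm z=\bm z'+\bm z''$, where $\bm z'$ is the minimum-norm solution of the constraints. Then
\[
\|\bm z'\|\le\|\bm c\|/\sigma,\qquad\|\bm z''\|\le(\|\bm g\|+h\|\bm z'\|)/\gamma,\qquad\|\bm\lambda\|\le(\|\bm g\|+h\|\bm z\|)/\sigma .
\]
The window matrix has norm at most $h+1+2\Upsilon$. Hence Lemma~\ref{lem:decay} applies with constants that depend only on $\Upsilon,\gamma_C,t_C,\mu,\gamma$. It gives $\|\bm r\|_\infty\le C_0\rho^{\,b}n_w^{1/2}$ for every probe.

Since $b(b+2)\rho^{\,b/2}$ is bounded, \eqref{eq:accept} holds for all $b\ge C'\log(2n_w/\delta)$, where $C'$ has the same dependence. The algorithm stops at the first such overlap at the latest, so $C=2C'$ works.
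\end{proof}

\subsection{Proof of Corollary \ref{cor:aotd}}

\begin{proof}
After \textsc{modify}, we have $\hat H^\tau\succeq\gamma\I$. So \eqref{eq:RH} can fail at iteration $\tau$ only through an incorrect answer \textsc{keep}. Conditionally on the past, Theorem~\ref{thm:test}(a) bounds the probability of this by $\delta/(2(\tau+1)^2)$. These numbers sum to less than $\delta$. On the complementary event, (a) follows from \cite[Theorem~1]{aotd}.

For (b), the null space of $G$ varies continuously because $G$ has full row rank. Hence $(Z^\tau)^TH^\tau Z^\tau\succ2\gamma\I$ for large $\tau$. Assumptions~2 and~4 of \cite{aotd} imply Assumption~\ref{as:reg} at every iterate, so Theorem~\ref{thm:test}(b) gives $\hat H^\tau=H^\tau$ for these $\tau$. The limit is a strict local minimizer, and local Lipschitz continuity follows from our smoothness assumption. Thus \cite[Theorem~2]{aotd} applies.
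\end{proof}

\section{Proofs in Section \ref{sec:local}}

\subsection{Proof of Theorem \ref{thm:spectral}}

\begin{proof}
We apply Lemma~\ref{lem:two} to all knots at once. Call the parts of a window before and after its core its \emph{wings}, and regard wings of different windows as separate copies of the variables. Define four direct sums of diagonal blocks:
\begin{align*}
L_1&:\ \text{the even cores},&D_1&:\ \text{the wings of the even windows},\\
L_2&:\ \text{the wings of the odd windows},&D_2&:\ \text{the odd cores}.
\end{align*}
Each knot has an even core on one side and an odd core on the other. The matrices $U^\alpha$ have one block column per knot, namely the factor on the even side. This is $U_j$ for odd $j$ and $V_j$ for even $j$, placed in the core or wing that touches knot $j$. The matrices $V^\beta$ contain the other factor. Up to permutation,
\[
\Gamma^{11}=\bigoplus_{i\ \rm even}\Gamma_i,\qquad\Gamma^{22}=\bigoplus_{i\ \rm odd}\Gamma_i,\qquad\Gamma^{12}=\Gamma,\qquad\Gamma^{21}=\bigoplus_j\Gamma_{j,j-1}.
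\]
By adjacency, $P_iF\bm s=F_i\bm s_i+F_{i+1}\bm s_{i+1}$, where nonexistent knots are omitted. So the local solves in \eqref{eq:T} are exactly the solves with $\Gamma^{11}$ and $\Gamma^{22}$ that define $\hat T$.

At an odd knot, $\bm w^{j-1}-\bm w^j$ is the even solution minus the odd one, as in $\hat T$. At an even knot the sign is reversed. There the two halves of $\bm s_j$ are also exchanged, which turns $J$ into $-J$. Hence $\hat T$ is similar to $T$ by a permutation. Lemmas~\ref{lem:two} and~\ref{lem:glue}(a) give $|\chi|\le\nu(\cR)$. By \eqref{eq:sg-ind} and \eqref{eq:lengths}, this is the stated inequality.

Finally, suppose the windows are strictly convex. Adjacency gives $m_1^j\ge m_1^{j-1}$. A feasible direction of the overlap problem $\Gamma_{j,j-1}$, extended by zero to the left, is therefore a feasible direction of window $j-1$ with the same cost. So the overlap problems are strictly convex, and all local indices vanish.
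\end{proof}

\subsection{Proof of Corollary \ref{cor:saddle}}

\begin{proof}
\emph{Step 1 (linearization).} Both maps are continuously differentiable near $\bm w^*$ and fix it. Since $\nabla\cL(\bm w^*)=\bm0$, the FOTD map has derivative $\mathcal T=\I-\cB\Gamma$ there.

For the Schwarz map, let $\mathcal D_i$ be restriction to window $i$. Let $\Phi_i(\tilde{\bm w};\bm w)$ be the KKT residual of that window at $\tilde{\bm w}$, with boundary data from $\bm w$. The form of the terminal cost gives $\Phi_i(\mathcal D_i\bm w;\bm w)=P_i\nabla\cL(\bm w)$, and the derivative of $\Phi_i$ in $\tilde{\bm w}$ at the solution is $\Gamma_i$. By the implicit function theorem, the local solution has derivative $\mathcal D_i-\Gamma_i^{-1}P_i\Gamma$. Composition gives $\mathcal T$ again.

Since $\mathcal T=\Gamma^{-1}\cR\Gamma$, Theorem~\ref{thm:spectral} shows that at least $\ind\Gamma$ of its eigenvalues are real and larger than one.

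\emph{Step 2 (an expanding cone).} Let $E_u$ be the spectral subspace of $\mathcal T$ for eigenvalues of modulus larger than one, and let $E_c$ be the complementary spectral subspace. Choose $1<\kappa_1<\kappa_2$ and norms such that $\mathcal T$ expands $E_u$ by at least $\kappa_2$ and has norm at most $\kappa_1$ on $E_c$. Use the larger of the two component norms on the whole space. On a small ball around $\bm w^*$, the map differs from its linearization by a function with Lipschitz constant at most $\epsilon=(\kappa_2-\kappa_1)/2$.

Suppose two distinct points have orbits that stay in this ball, and that their difference satisfies $\|\bm e_u\|\ge\|\bm e_c\|$. After one step,
\[
\|\bm e_u^+\|\ge(\kappa_2-\epsilon)\|\bm e_u\|=(\kappa_1+\epsilon)\|\bm e_u\|\ge\|\bm e_c^+\| .
\]
By induction the difference grows geometrically, which is impossible. Hence $\|\bm e_u\|<\|\bm e_c\|$ for any two such points. They therefore lie on a Lipschitz graph over a subset of $E_c$, and the codimension is $\dim E_u\ge\ind\Gamma$.
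\end{proof}

\section{Proofs in Section \ref{sec:examples}}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Take $x_{k+1}=u_k$, $x_0=0$, and the cost
\[
\tfrac12\sum_{k=0}^3u_k^2-\omega(x_1u_1+x_2u_2),\qquad c=\omega^2\in(\tfrac12,1),\qquad\sigma=\frac c{1-c}>1 .
\]
Let $n_1=2$, so the windows are $[0,3]$ and $[1,4]$. As a function of the controls, the full cost has Hessian eigenvalues $1,1,1\pm\sqrt{2c}$, so $\ind\Gamma=1$. For window $1$ they are $1,1\pm\sqrt c$. For window $0$ the leading minors are $1$, $1-c$ and $(1+\mu)(1-c)-c$. Both windows are therefore strictly convex for large $\mu$.

The determinant of $\Gamma_0$ is affine in $\mu$ with nonzero slope, and its cofactors are affine in $\mu$. Hence $\cR$ has a limit $\cR_\infty$ as $\mu\to\infty$. Since $A_1=0$, only the rows $u_1$ and $\lambda_2$ of $\cR$ can be nonzero. Place sources $\phi$ and $\psi$ in these two rows:
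\[
u_1-\omega x_1-\lambda_2=\phi,\qquad x_2-u_1=\psi .
\]
In window $0$, the other equations give $x_1=\omega u_1$ and $\lambda_2=cx_2/(1+\mu)$. In the limit, $u_1^{(0)}=\phi/(1-c)$ and $\lambda_2^{(0)}=0$. In window $1$ they give $x_1=0$ and $\lambda_2=cx_2$, so $u_1^{(1)}=(\phi+c\psi)/(1-c)$ and $\lambda_2^{(1)}=\sigma(\phi+\psi)$. The two residuals are $\lambda_2^{(1)}-\lambda_2^{(0)}$ and $u_1^{(0)}-u_1^{(1)}$. Thus the principal block of $\cR_\infty$ on $(u_1,\lambda_2)$ is
\[
\sigma\begin{pmatrix}1&1\\0&-1\end{pmatrix}.
\]

Now substitute $u_1=t^2\hat u_1$, $x_2=\hat x_2/t$ and $\lambda_2=t\hat\lambda_2$ with $t>0$, and write this as $\bm w=D\hat{\bm w}$. The result is again a one-step controllable OCP, with $\hat x_2=t^3\hat u_1$. It has the same indices and the same terminal penalty, and its residual operator is $D\cR D^{-1}$. As $t\to0$, every entry of $D\cR_\infty D^{-1}$ tends to zero except the two diagonal entries $\pm\sigma$. Choose $c$ so that $\sigma<1+\epsilon$, then $t$ small, and then $\mu$ large.
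\end{proof}

\subsection{Proof of Proposition \ref{prop:nilpotent}}

\begin{proof}
Take $x_{k+1}=u_k$, $x_0=0$, and the cost $\frac12\sum_{k=0}^4u_k^2-\frac23\sum_{k=1}^3x_ku_k$. Let $n_1=2$, $n_2=3$ and $(b_0,b_1,b_2)=(5,1,5)$. The windows are $[0,5]$, $[1,4]$ and $[0,5]$. The overlap problems are $[1,5]$ and $[0,4]$.

A chain of $p$ coupled controls has Hessian eigenvalues $1-\frac43\cos\frac{l\pi}{p+1}$ for $l=1,\dots,p$. These are all positive for $p\le3$. For $p=4$, one is negative and three are positive. The full problem contains a chain of four controls, so it is invertible with index one. The problems on $[1,5]$ and $[1,4]$ contain chains of three and are strictly convex. The problem on $[0,4]$ is strictly convex for large $\mu$, since the last of its four controls is penalized. The right side of \eqref{eq:formula} is therefore $2$, while the left side is $1$.

Windows $0$ and $2$ solve the full problem, so the range of $\I-\cB\Gamma$ is supported on core $1$, which is stage $2$. For $\bm e$ supported on that stage, $P_1\Gamma\bm e=\Gamma_1\bm e$, and hence $\cB\Gamma\bm e=\bm e$. Thus $(\I-\cB\Gamma)^2=0$. Since $\cR=\Gamma(\I-\cB\Gamma)\Gamma^{-1}$, also $\cR^2=0$.
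\end{proof}

\end{document}
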